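\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.75]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ON}{\mathcal{O}_n}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\T}{{\sf T}}
\newcommand{\Os}{O^{*}}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sym}{sym}

\begin{document}

\title[Doubly Exponential Running Time of Jacobi-Type Algorithms]
{Doubly Exponential Running Time of Globally Convergent Jacobi-Type
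Algorithms for the Absolute-Kurtosis Contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{independent component analysis, Jacobi-type algorithms, cumulant
tensors, nonsmooth optimization, iteration complexity}
\subjclass[2020]{15A69, 65K10, 65Y20, 90C26}

\begin{abstract}
Maximizing the sum of absolute kurtoses over the orthogonal group is a standard
approach to independent component analysis. Li, Cai, Ding and Usevich recently
proved that their Jacobi-SubG algorithm for this nonsmooth problem converges
under a uniform sufficient-ascent estimate. We show that the convergence can
take doubly exponential time. For every large even dimension $n$, we construct
a real fourth-order cumulant tensor, proportional to an integer tensor with
polynomially bounded entries, and a ball of initial points of inverse
polynomial radius. From this ball, the first $2^{2^{n^2/500}}$ iterates stay
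below half of the optimal value and at inverse polynomial distance from every
stationary point. This holds in exact arithmetic for all subproblem solvers and
pair selections whose ascent and selection constants are at least $n^{-2}$,
and for the cyclic Jacobi method. The delay is not caused by a spurious
maximizer: with the solver of Li et al., Jacobi-SubG later reaches $1-1/n$ times
the optimal value. For solvers that do at least as well as maximizing the active
smooth branch, we prove a matching bound $2^{2^{O(n^2)}}$ on the time needed to
approach a stationary point, for data and accuracy of the same polynomial size.
\end{abstract}

\maketitle

\section{Introduction}

Let $\cA\in\RR^{n\times n\times n\times n}$ be the fourth-order cumulant tensor
of a whitened random vector, and let
$g(u)=\sum_{i,j,k,l}\cA_{ijkl}u_iu_ju_ku_l$. For a unit vector $u$, the number
$g(u)$ is the kurtosis of the projection onto $u$. We consider the problem
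\begin{equation}\label{eq:model}
f_{\max}=\max_{U\in\ON}f(U),\qquad f(U)=\sum_{p=1}^n|g(u_p)|,
\end{equation}
where $U=(u_1,\dots,u_n)$ is orthogonal. The numbers $g_p(U)=g(u_p)$ are called
the \emph{diagonal contractions}. The function $f$ is a classical contrast in
\emph{independent component analysis} (ICA) \cite{MM96,CJ10}, and it is often
maximized by successive plane rotations \cite{MM96,GM10}.

For smooth diagonalization criteria, convergence of gradient-based Jacobi-type
algorithms was studied in \cite{LUC18,ULC20}. Li, Cai, Ding and Usevich
\cite{LCDU26} extended this approach to \eqref{eq:model} and related models.
Their algorithm, Jacobi-SubG, produces a convergent sequence from every initial
point with nonzero contractions, as long as its subproblem solver satisfies a
sufficient-ascent estimate. Their theorem does not bound the number of
rotations. We ask what bound can be added to it.

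Earlier answers to related questions are mostly asymptotic. Linear convergence
near nondegenerate maximizers of smooth criteria was proved in \cite{ULC20}.
For orthogonal tensor approximation by polar decompositions, Hu and Ye
\cite{HY19} proved a sublinear rate for all tensors and a linear rate for
generic ones. Espig and Khachatryan \cite[Example~1.3]{EK15} showed that
sublinear convergence does occur in rank-one approximation. For general
polynomials, repeated squaring produces exponentially large {\L}ojasiewicz
exponents \cite{Kol99}, \cite[Example~1]{BM22}. Such results describe the final
approach to a limit, when the objective is already close to its limiting value.
Nearer to our question is the example of Du et al.\ \cite{Du17}, a specially
built smooth function on which gradient descent needs exponential time to pass
a chain of saddle points. We are not aware of a comparable non-asymptotic bound
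for \eqref{eq:model}.

In this paper, we determine the worst-case running time of Jacobi-SubG on the
doubly logarithmic scale. Our results, for large even $n$, are as follows.
\begin{itemize}
\item We construct a tensor and a ball of initial points from which
$2^{2^{n^2/500}}$ rotations do not suffice to exceed $f_{\max}/2$, or to come
within $n^{-C}$ of a stationary point (Theorem~\ref{thm:lower}). The tensor has
integer entries of $O(\log n)$ bits, up to scaling, and the ball has radius
$n^{-C}$. The bound covers every solver and pair selection allowed in
\cite{LCDU26} with constants at least $n^{-2}$. It also covers exact pairwise
maximization and the cyclic method.
\item From the same ball, Jacobi-SubG with the solver of \cite{LCDU26} does
reach $(1-1/n)f_{\max}$, within $2^{2^{n^2/300}}$ rotations
(Theorem~\ref{thm:escape}). Thus the algorithm succeeds on these instances, but
only after a doubly exponential plateau.
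\item If the solver does at least as well as maximizing the active smooth
branch, then $2^{2^{O(n^2)}}$ rotations suffice to come within $n^{-C}$ of a
stationary point, for all integer tensors with entries at most $n^C$
(Theorem~\ref{thm:upper}). The exponent $n^2$ is therefore sharp.
\end{itemize}

The construction relies on the absolute values in \eqref{eq:model}. The main
part of $g$ is a quadratic form on the sphere. While all contractions are
positive, this part adds up to a trace and has no effect on the iteration. The
iterates then follow a small quartic term along a valley with doubly
exponentially small slope. Along the valley one contraction changes sign, and
the quadratic part takes over.

The slope comes from repeated squaring, as in \cite{Kol99}. To obtain
$\Omega(n^2)$ squarings from one quartic form in $n$ variables, we let the
orthogonality relations between the columns perform them. The products are laid
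out along diagonals, an idea taken from Strassen's degeneration of matrix
multiplication into independent products \cite{Str87}.

Section~\ref{sec:prelim} recalls the algorithms, and Section~\ref{sec:main}
states the running-time bounds. The squaring system and the tensor are
constructed in Sections~\ref{sec:system} and~\ref{sec:tensor}.
Section~\ref{sec:conclusion} lists the cases that remain open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Jacobi-type algorithms}\label{subsec:alg}
Norms of vectors are Euclidean, and matrices and tensors carry the Frobenius
norm. All algorithms are run in exact arithmetic. Let $\cS$ be the set of
\emph{stationary points} of $f$, where the Riemannian subdifferential contains
zero. Thus $U\in\cS$ if $\sum_p\sigma_p\grad g_p(U)=0$ for some
$\sigma_p\in[-1,1]$ with $\sigma_pg_p(U)=|g_p(U)|$; see
\cite[Sec.~2.1]{LCDU26}.

For a pair $i<j$, let $G(\varphi)$ be the Givens rotation by the angle
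$\varphi\in[-\pi/2,\pi/2]$ in that plane. Then
$\|G(\varphi)-I\|\le\sqrt2|\varphi|$. At a point $U$ with nonzero contractions,
put $h(\varphi)=f(UG(\varphi))$ and $\xi_{ij}=h'(0)$. We have
\begin{equation}\label{eq:pairs}
\sum_{i<j}\xi_{ij}^2=2\|\grad f(U)\|^2,
\end{equation}
and the same identity holds for every smooth function on $\ON$.

Fix $0<\delta\le2/\sqrt{n(n-1)}$. One iteration of \emph{Jacobi-SubG}
\cite[Sec.~3]{LCDU26} consists of the following steps.
\begin{enumerate}
\item Select any pair with $|\xi_{ij}|\ge\delta\|\grad f(U)\|$.
\item Obtain from a solver a candidate $\hat\varphi$ with
$h(\hat\varphi)\ge h(0)$.
\item If the gain is zero, stay at $U$. Otherwise, move to
$UG(t\hat\varphi)$. Here $t=1$ unless this makes a contraction vanish. In that
case $t\in[1/2,1)$ is chosen so that all contractions are nonzero and at least
half of the gain is kept.
\end{enumerate}
By \cite[Theorem~3.4]{LCDU26}, the iterates converge if the candidates satisfy
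\begin{equation}\label{eq:SA}
h(\hat\varphi)-h(0)\ge\varepsilon_{\rm sub}\,|\xi_{ij}|\,\|G(\hat\varphi)-I\|
\end{equation}
with a fixed $\varepsilon_{\rm sub}>0$. Steps (1) and (3) turn \eqref{eq:SA}
into
\begin{equation}\label{eq:SAglobal}
f(U_{k+1})-f(U_k)\ge\tfrac12\varepsilon_{\rm sub}\delta\,
\|\grad f(U_k)\|\,\|U_{k+1}-U_k\|.
\end{equation}

The \emph{exact solver} returns a global maximizer of $h$ with the smallest
$|\varphi|$; cf.\ \cite{GM10}. \emph{Jacobi-Cyclic} applies it to every pair
once per sweep. The solver \emph{CG-R4} of \cite[Sec.~4.1]{LCDU26} works as
follows. Let $u,u'$ be the two rotated columns, and write
$g(u)+g(u')=2\vv r^\T\Gamma\vv r$, where
$\vv r=(\cos2\varphi,\sin2\varphi)^\T$ and $\Gamma$ is symmetric.
\begin{itemize}
\item If the two current contractions have opposite signs, CG-R4 maximizes the
one that is currently positive minus the one that is currently negative.
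\item If they have the same sign and $\Gamma$ is semidefinite, it maximizes
$|g(u)+g(u')|$, with $|\hat\varphi|\le\pi/4$.
\item Otherwise, a spectral test decides between the previous rule and a
penalized \emph{fallback}.
\end{itemize}
We call a candidate \emph{branch-optimal} if $h(\hat\varphi)$ is at least the
maximum over $\varphi$ of the active branch $\sum_p\sigma_pg_p(UG(\varphi))$,
where $\sigma_p$ is the sign of $g_p(U)$. The exact solver is always
branch-optimal, and so is CG-R4 outside its fallback.

\subsection{Minima of integer polynomials}
The upper bound uses the following result.

\begin{theorem}[{\cite[Theorem~1]{JPT13}}]\label{thm:JPT}
Let $Y\subseteq\RR^s$, $s\ge2$, be defined by $\mu$ polynomial equations and
weak inequalities, and let $F$ be a further polynomial. Suppose that all these
polynomials have integer coefficients of modulus at most $H_0$ and degree at
most an even number $d$. If the minimum of $F$ on a compact connected component
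of $Y$ is nonzero, then its modulus is at least
\[
\bigl(2^{4-s/2}\max\{H_0,2s+2\mu\}\,d^s\bigr)^{-s2^sd^s}.
\]
\end{theorem}

\section{Running time of Jacobi-type algorithms}\label{sec:main}

This section states the main results. Their proofs use
Sections~\ref{sec:system} and~\ref{sec:tensor} and are given in
Appendix~\ref{app:proofs}.

\subsection{Lower bound}
We treat three classes of methods.
\begin{enumerate}
\item[(M1)] Jacobi-SubG with $\delta\ge n^{-2}$ and any solver satisfying
\eqref{eq:SA} at every iteration, with $\varepsilon_{\rm sub}\ge n^{-2}$.
\item[(M2)] Jacobi-SubG with $\delta\ge n^{-2}$ and either the exact solver or
CG-R4, with any values of its parameters.
\item[(M3)] Jacobi-Cyclic, with any ordering of the pairs.
\end{enumerate}

\begin{theorem}[A doubly exponential plateau]\label{thm:lower}
There are absolute constants $C$ and $n_0$ such that, for every even
$n\ge n_0$, there exist a symmetric fourth-order tensor $\cA_n$ with integer
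entries of modulus at most $n^C$ and a point $U^\circ\in\ON$ with the following
property. Let $\cA$ be a positive multiple of $\cA_n$, and let $U_0\in\ON$
satisfy $\|U_0-U^\circ\|\le n^{-C}$. Then all contractions at $U_0$ are
nonzero, and every run of \textup{(M1)}, \textup{(M2)} or \textup{(M3)} from
$U_0$ satisfies
\[
f(U_k)\le\tfrac12f_{\max},\qquad \dist(U_k,\cS)\ge n^{-C}
\qquad\text{for all }0\le k\le2^{2^{n^2/500}}.
\]
\end{theorem}

\begin{theorem}[The plateau ends]\label{thm:escape}
In the setting of Theorem~\ref{thm:lower}, run Jacobi-SubG with CG-R4 and
$\delta\ge n^{-2}$. Then
\[
f(U_k)\ge(1-1/n)f_{\max}\qquad\text{for all }k\ge2^{2^{n^2/300}}.
\]
The fallback is not called before this value is first reached.
\end{theorem}

\begin{remark}
A positive multiple of $\cA_n$ is the cumulant tensor of a whitened random
vector. Indeed, monomials are linearly independent on the unit ball. Hence there
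is a bounded function supported on that ball whose moments of order at most
three vanish and whose fourth moments are the entries of $\cA_n$. Adding a small
positive multiple of it to the standard Gaussian density gives the required
law. We do not claim that this law is a mixture of independent sources.
\end{remark}

\subsection{Upper bound}
The estimate \eqref{eq:SA} allows the solver to return $\hat\varphi=0$ forever,
so an upper bound needs a different assumption.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C'$ with the following property. Let $n\ge2$ and
$0<\eta\le1$, and let $\cA$ be a positive multiple of a symmetric integer tensor
with entries of modulus at most $H$. Run Jacobi-SubG from a point with nonzero
contractions. If the first $k$ candidates are branch-optimal and
$\dist(U_j,\cS)\ge\eta$ for all $j<k$, then
\[
k\le\delta^{-2}(nH/\eta)^{2^{C'n^2}}.
\]
\end{theorem}

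Theorems~\ref{thm:lower} and~\ref{thm:upper} immediately give the following.

\begin{corollary}
Let $C$ be as in Theorem~\ref{thm:lower}. Consider Jacobi-SubG with the exact
solver and $\delta\ge n^{-2}$, on symmetric integer tensors with entries of
modulus at most $n^C$. Let $N(n)$ be the largest number of rotations that a run
can need to come within distance less than $n^{-C}$ of $\cS$. Then
$\log\log N(n)=\Theta(n^2)$ for even $n\to\infty$.
\end{corollary}

\section{Repeated squaring by orthogonality relations}\label{sec:system}

From now on, $n$ is large and even, and
\[
M=n/2,\qquad m=\lfloor(M-5)/10\rfloor,\qquad K=m^2,\qquad L=2^K.
\]
We use two small parameters, $\omega=n^{-c_1}$ and $\lambda=n^{-c_2}$. The
notation $X=\Os(Y)$ means $\|X\|\le n^{c}Y$ for an absolute constant $c$ that
does not depend on $c_1$ or $c_2$. We choose the integer $c_1$ sufficiently
large, then the integer $c_2$, and finally $n_0$. Consequently, each of the
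finitely many terms $\Os(\omega)$ below is as small as required, each term
$\Os(\lambda)$ is less than $\omega/4$, and $L$ exceeds any fixed power of $n$.

A polynomial map of bounded degree, with $\Os(1)$ variables, components and
coefficient sizes, has first and second derivatives $\Os(1)$ on sets of radius
$\Os(1)$. We use this fact without comment.

\subsection{The vectors}
Name $10m+5$ distinct standard basis vectors of $\RR^M$ as follows:
\[
e^1_i,\ e^3_i,\ e^5_i\ \ (0\le i<m),\qquad e^2_\nu,\ e^4_\nu\ \ (0\le\nu\le m),
\qquad e^6_s\ \ (|s|<m),
\]
together with $d_2,\dots,d_P$, where $P=3m+2$, and $\vv f_1,\vv f_2,\vv f_3$.
Let $[k]$ be the residue of $k$ modulo $m+1$.

The main variables are $v_0,\dots,v_{K-1}$. They have copies $\alpha_{ij}$
($0\le i<m$, $0\le j\le m$) and $\beta_{ij}$ ($0\le i,j<m$). By convention,
$v_K=\alpha_{m-1,m}=0$. For $0\le i,j<m$ and $0\le\nu\le m$, define
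\begin{align*}
\vv a_i&=e^1_i+\sum_{j=0}^{m}\alpha_{ij}e^2_{[im+j]}
 -\sum_{j=0}^{m-1}\alpha_{i,j+1}e^5_j+\sum_{j=0}^{m-1}\alpha_{ij}e^6_{j-i},\\
\vv b_j&=e^3_j+e^5_j+\sum_{i=0}^{m-1}\beta_{ij}\bigl(e^4_{[im+j]}+e^6_{j-i}\bigr),\\
\vv c_\nu&=e^2_\nu+e^4_\nu
 -\sum_{\substack{i<m,\ j\le m\\ [im+j]=\nu}}v_{im+j}e^1_i
 -\sum_{\substack{i<m,\ j<m\\ [im+j]=\nu}}v_{im+j}e^3_j,
\end{align*}
and add $\vv f_3-v_0\vv f_1$ to $\vv c_0$. For a parameter
$\theta\in[-1/2,3/2]$, put
\[
w_1=\vv f_1+\theta\vv f_2+\lambda(2-\theta)\vv f_3 .
\]
The residue $[im+j]$ determines $j$ when $i$ is fixed, and determines $i$ when
$j$ is fixed. Hence
\begin{equation}\label{eq:products}
\begin{gathered}
\langle w_1,\vv c_0\rangle=\lambda(2-\theta)-v_0,\qquad
\langle\vv a_i,\vv b_j\rangle=-\alpha_{i,j+1}+\sum_s\alpha_{i,j+s}\beta_{i-s,j},\\
\langle\vv a_i,\vv c_{[im+j]}\rangle=\alpha_{ij}-v_{im+j},\qquad
\langle\vv b_j,\vv c_{[im+j]}\rangle=\beta_{ij}-v_{im+j}.
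\end{gathered}
\end{equation}
The sum runs over all $s$ with $0\le j+s<m$ and $0\le i-s<m$. All other inner
products between the four classes $\{w_1\}$, $\{\vv a_i\}$, $\{\vv b_j\}$ and
$\{\vv c_\nu\}$ vanish identically.

Inner products within a class are absorbed by slack variables. Number the
vectors $\vv a_i,\vv b_j,\vv c_\nu$ by $p=2,\dots,P$. Let $w_p$ be the $p$th
vector plus $d_p+\sum_qz_{pq}d_q$, where $q<p$ runs over the same class. This
does not change \eqref{eq:products}.

Let $w_p^\circ$ be the value of $w_p$ when all variables, $\theta$ and $\lambda$
are zero. The vectors $w_1^\circ,\dots,w_P^\circ$ are sums of at most four basis
vectors and have disjoint supports. Complete them to an orthogonal basis
$w_1^\circ,\dots,w_M^\circ$ with $w_M^\circ=\vv f_2$. For this, use vectors of
the forms $(1,-1)$, $(1,1,-2)$ and $(1,1,1,-3)$ inside these supports, and the
unused basis vectors. Every $\|w_p^\circ\|^2$ is then a divisor of $12$. Set
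\[
w_p=w_p^\circ+\sum_{q<p}z_{pq}w_q^\circ\quad(P<p<M),\qquad
w_M=\vv f_2-\theta\vv f_1+\sum_{q<M}z_{Mq}w_q^\circ .
\]

Let $z$ collect all the variables $v_k,\alpha_{ij},\beta_{ij},z_{pq}$. Let $A$
and $B$ be the numbers of $\vv a_{m-1}$ and $\vv b_{m-1}$. By
\eqref{eq:products},
\[
\Phi_*(z):=\langle w_A,w_B\rangle=\alpha_{m-1,m-1}\beta_{m-1,m-1}.
\]
Let $\Phi(\theta,z)$ list the other inner products $\langle w_p,w_q\rangle$,
$q<p$, that do not vanish identically.

\subsection{The solution curve}
The equations $\Phi=0$ define a well-conditioned curve. Along it, the remaining
inner product is tiny, positive and strictly decreasing.

\begin{proposition}\label{prop:curve}
There are a radius $\omega_0$ with $1/\omega_0=\Os(1)$ and a smooth curve
$z(\theta)$, $-1/2\le\theta\le3/2$, with $z(\theta)=\Os(\lambda)$ and
$z'(\theta)=\Os(1)$, such that the following hold.
\begin{enumerate}
\item[(i)] $\Phi(\theta,z(\theta))=0$, and
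$z-z(\theta)=\Os(\|\Phi(\theta,z)\|)$ whenever $\|z\|\le\omega_0$.
\item[(ii)] The function $\psi(\theta)=\Phi_*(z(\theta))$ satisfies
\[
(\lambda/2)^L\le\psi\le2^{-L},\qquad\psi'\le-\tfrac13L\psi.
\]
\end{enumerate}
\end{proposition}

We first study the recurrence contained in \eqref{eq:products}. For
$k=im+j\le K-2$ with $0\le j<m$, define $T_x:\RR^K\to\RR^K$ by
\[
T_x(v)_0=x,\qquad T_x(v)_{k+1}=v_k^2+\sum_{s\ne0}v_{k+s}v_{k-sm},
\]
with the same range of $s$ as before.

\begin{lemma}\label{lem:squaring}
For $0<x\le1/4$, the map $T_x$ has a fixed point $v(x)$ with
\[
x^{2^k}\le v_k(x)\le\tfrac12(2x)^{2^k}.
\]
Each $v_k(x)$ is a power series in $x$ with nonnegative coefficients and no
terms of degree less than $2^k$.
\end{lemma}

\begin{proof}
Put $\bar v_k=\frac12(2x)^{2^k}$. This sequence is decreasing,
$\sum_k\bar v_k\le1/2$, and $\bar v_k^2=\bar v_{k+1}/2$. In each product
$v_{k+s}v_{k-sm}$ with $s\ne0$, one index is greater than $k$ and the other is
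smaller. The smaller indices are distinct for distinct $s$, because $|s|<m$.
Therefore $0\le v\le\bar v$ implies
\[
0\le T_x(v)_{k+1}\le\bar v_k^2+\bar v_{k+1}\sum_l\bar v_l\le\bar v_{k+1}.
\]
The iterates of $T_x$ starting from $0$ are polynomials in $x$ with nonnegative
coefficients. They increase coefficientwise and are bounded by $\bar v$. By
monotone convergence, they tend to a power series that is a fixed point. The
upper bound, as $x\to0$, excludes terms of degree less than $2^k$. The lower
bound follows from $v_{k+1}\ge v_k^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:curve}]
Let $J(\theta)$ be the Jacobian $\partial_z\Phi$ at $z=0$ and $\lambda=0$. A
linear system with matrix $J(\theta)$ can be solved in six rounds:
\begin{enumerate}
\item $v_0$ and the $\alpha_{ij}$ with $j\ge1$, from the first line of
\eqref{eq:products};
\item $v_1,\dots,v_{K-1}$, from the expressions $\alpha_{ij}-v_{im+j}$ with
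$j\ge1$;
\item the $\alpha_{i0}$ and $\beta_{ij}$, from the rest of \eqref{eq:products};
\item the $z_{pq}$ with $p\le P$, from $\langle w_p,w_q\rangle$, whose linear
part is $z_{pq}$;
\item the $z_{pq}$ with $P<p<M$, from $\langle w_p,w_q\rangle$;
\item the $z_{Mq}$, from $\langle w_M,w_q\rangle$.
\end{enumerate}
Each equation is used exactly once and determines one unknown. The coefficient
of that unknown has modulus at least $1$, and any other unknowns in the equation
come from earlier rounds. Hence $J(\theta)$ is square and invertible, with
$J(\theta)^{-1}=\Os(1)$.

We have $\Phi(\theta,0)=\Os(\lambda)$ and
$\partial_z\Phi=J(\theta)+\Os(\lambda+\|z\|)$. So there is a radius $\omega_0$
with $1/\omega_0=\Os(1)$ such that $z\mapsto z-J(\theta)^{-1}\Phi(\theta,z)$ is
$\frac12$-Lipschitz on the ball $\|z\|\le\omega_0$. This map moves $0$ by
$\Os(\lambda)$. The contraction principle gives $z(\theta)=\Os(\lambda)$ and
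proves (i). The implicit function theorem gives smoothness and
$z'(\theta)=\Os(1)$.

By \eqref{eq:products}, the $v$-part of $z(\theta)$ is a fixed point of $T_x$
with $x=\lambda(2-\theta)$. The derivative of $T_x$ is $\Os(\|v\|)$, so $T_x$
has at most one fixed point of norm $\Os(\lambda)$. That point is $v(x)$, and
thus $\psi=v_{K-1}(x)^2$. Lemma~\ref{lem:squaring} gives the bounds on $\psi$.
As a series in $x$, the function $\psi$ has nonnegative coefficients and no terms
of degree less than $L$. Hence $x\,d\psi/dx\ge L\psi$, which gives
$\psi'\le-L\psi/(2-\theta)\le-L\psi/3$.
\end{proof}

\section{The cumulant tensor and its valley}\label{sec:tensor}

\subsection{Construction}
For $p<M$, the vector $w_p$ is an affine function of its own variables, where
$\theta$ counts as the variable of $w_1$. These variables can be read off from
$w_p$ by a linear map $\zeta_p$, which selects coordinates up to sign. For
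$p>P$ we use coordinates in the basis $(w_q^\circ)$. There is also a linear form
$\chi_p$ with $\chi_p(w_p)\equiv1$. It is the coefficient of $\vv f_1$ for
$p=1$, of $d_p$ for $1<p\le P$, and of $w_p^\circ$ for $P<p\le M$. Define
\[
F_p(y)=y-\chi_p(y)\,w_p\bigl(\zeta_p(y)/\chi_p(y)\bigr)\quad(p<M),
\qquad F_M=0.
\]
Since $w_p$ is affine, $F_p$ extends to a linear map. It vanishes on all
multiples of values of $w_p$, and its entries are $\Os(1)$ and lie in
$(\lambda/12)\mathbb Z$.

Write $u\in\RR^n$ as $u=(t,y)$ with $t,y\in\RR^M$. Let $\rho_0(u)$ be the vector
of the quadratic forms
\begin{equation}\label{eq:residuals}
\|t\|^2-\|y\|^2,\qquad t_pt_q\ \ (p<q),\qquad t_pF_p(y)\ \ (1\le p\le M).
\end{equation}
The first two families force $t$ to select one index $p$. The third then applies
the constraint $F_p(y)=0$ to that column. Put
$\ell(u)=\sum_{p<M}t_p+\langle\vv f_2,y\rangle$, and define
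\begin{equation}\label{eq:g}
g(u)=\|u\|^2\Bigl(\|u\|^2-\tfrac34\ell(u)^2\Bigr)-\lambda\|\rho_0(u)\|^2 .
\end{equation}
Let $\cA_n$ be the symmetric tensor of $g$, multiplied by
$96\cdot12^2\lambda^{-3}$. Its entries are integers bounded by a fixed power of
$n$. All of our statements are invariant under positive scaling, so we work with
$g$ itself. Set
\[
\rho(U)=(\rho_0(u_1),\dots,\rho_0(u_n)),\qquad E(U)=\|\rho(U)\|^2 .
\]

The form $\|u\|^2-\frac34\ell(u)^2$ has the eigenvalue $1$ with multiplicity
$n-1$, and the eigenvalue $1-3n/8$. The sum of the moduli of the diagonal entries
of a symmetric matrix is largest in an eigenbasis. Therefore
\begin{equation}\label{eq:fmax}
f_{\max}=\tfrac{11}8n-2+\Os(\lambda).
\end{equation}
Taking the trace instead gives
\begin{equation}\label{eq:trace}
f(U)=\tfrac58n-\lambda E(U)\qquad\text{if all contractions at $U$ are positive.}
\end{equation}

We now define the valley. At $z=z(\theta)$, the vectors $w_p$ are pairwise
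orthogonal except for $\langle w_A,w_B\rangle=\psi$. Replace $w_A$ by
$w_A-\psi w_B/\|w_B\|^2$ and normalize all vectors. This gives an orthonormal
basis $\hat w_1,\dots,\hat w_M$. Let $U(\theta)\in\ON$ have the columns
\[
u_p^\pm=(e_p,\pm\hat w_p)/\sqrt2,\qquad p=1,\dots,M,
\]
where $e_p$ is the $p$th standard basis vector. Let $U^\circ$ be defined in the
same way from the vectors $w_p^\circ/\|w_p^\circ\|$. Then
$U(0)=U^\circ+\Os(\lambda)$.

All the forms \eqref{eq:residuals} vanish on the columns of $U(\theta)$, except
for $t_AF_A(y)$ on $u_A^\pm$. There the value is
\[
\mp\frac{\psi\,F_A(w_B)}{2\|w_B\|^2\,\bigl\|w_A-\psi w_B/\|w_B\|^2\bigr\|}.
\]
Together with $z'=\Os(1)$, this shows that
\begin{equation}\label{eq:kappa}
\rho(U(\theta))=\psi(\theta)\kappa(\theta),\qquad
\kappa,\ \kappa',\ U'=\Os(1).
\end{equation}

Let $\cT$ be the set of $U\in\ON$ with $\|U-U(\theta)\|\le\omega$ for some
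$\theta\in[-1/4,5/4]$. For $U\in\cT$, we label the columns
$u_p^\pm=(t_p^\pm,y_p^\pm)$ in the same order. Since $\|w_p\|\le4$ on the curve,
we have $\chi_p(y_p^+)\ge1/10$ on $\cT$. Define
\[
\theta(U)=\langle\vv f_2,y_1^+\rangle/\langle\vv f_1,y_1^+\rangle .
\]
This function is $O(1)$-Lipschitz on $\cT$, and $\theta(U(\theta))=\theta$. It
follows that $U-U(\theta(U))=\Os(\omega)$ on $\cT$.

\subsection{Estimates along the valley}

\begin{proposition}\label{prop:valley}
Let $U\in\cT$ and $\theta=\theta(U)$.
\begin{enumerate}
\item[(i)] $\|U-U(\theta)\|+\psi(\theta)=\Os(\|\rho(U)\|)$.
\item[(ii)] $\|\grad E(U)\|\ge\lambda^{3L}$.
\item[(iii)] There is $\Lambda=\Os(1)$, independent of $U$, such that
$\|\rho(U)\|\ge\Lambda\psi(\theta)$ implies
$\|\rho(U)\|=\Os(\|\grad E(U)\|)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $r=\|\rho(U)\|$.

(i) The $p$th entry of $t_p^\pm$ is at least $1/2$. Applying
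\eqref{eq:residuals} to the unit vectors $u_p^\pm$ therefore gives
\[
t_p^\pm=e_p/\sqrt2+\Os(r),\qquad\|y_p^\pm\|=1/\sqrt2+\Os(r),\qquad
F_p(y_p^\pm)=\Os(r).
\]
The $p$th row of $U$ is orthogonal to the last $M$ rows, so
$y_p^-=-y_p^++\Os(r)$. Orthogonality of the columns gives
$\langle y_p^+,y_q^+\rangle=\Os(r)$ for $p\ne q$.

For $1<p<M$, take $\zeta_p(y_p^+)/\chi_p(y_p^+)$ as the variables of $w_p$.
Choose the $z_{Mq}$ so that $w_M=y_M^+/\chi_M(y_M^+)$. This defines
$z=\Os(\omega)$, so $\|z\|\le\omega_0$, and
\[
y_p^+=\chi_p(y_p^+)\,w_p(\theta,z)+\Os(r)\qquad(1\le p\le M).
\]
Hence $\Phi(\theta,z)$ and $\Phi_*(z)$ are $\Os(r)$.
Proposition~\ref{prop:curve} gives $z=z(\theta)+\Os(r)$, and so
$\psi(\theta)=\Os(r)$. Consequently $\sqrt2\,y_p^+=\hat w_p+\Os(r)$, which
proves (i).

(ii) Put $W=U-U(\theta)$. Then $W=\Os(\omega)$, and $W=\Os(r)$ by (i). Let
$\Pi X=X-U\sym(U^\T X)$ be the projection onto the tangent space at $U$. Both
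$U$ and $U(\theta)$ are orthogonal, so $\sym(U^\T W)=\frac12W^\T W$ and
$\sym(U^\T U')=\sym(W^\T U')$. Consider the tangent vectors
\[
Z_1=\Pi W,\qquad Z_2=(\psi/\psi')\,\Pi U'(\theta).
\]
Taylor's formula, \eqref{eq:kappa} and $|\psi/\psi'|\le3/L$ give
\begin{align*}
D\rho(U)Z_1&=\rho(U)-\psi\kappa+\Os(\|W\|^2)
            =\rho(U)-\psi\kappa+\Os(\omega r),\\
D\rho(U)Z_2&=(\psi/\psi')\bigl(\psi'\kappa+\psi\kappa'+\Os(\|W\|)\bigr)
            =\psi\kappa+\Os(r/L).
\end{align*}
Each of the two final error terms has norm at most $r/4$. Thus
\[
\langle\grad E(U),Z_1+Z_2\rangle=2\langle\rho(U),D\rho(U)(Z_1+Z_2)\rangle\ge r^2 .
\]
Since $Z_1+Z_2=\Os(1)$ and $(\lambda/2)^L\le\psi=\Os(r)$, we obtain
$(\lambda/2)^{2L}=\Os(\|\grad E(U)\|)$. This implies (ii) for large $n$.

(iii) Take $\Lambda=1+4\max\|\kappa\|$. If $r\ge\Lambda\psi$, then
$\|\psi\kappa\|\le r/4$, and the formula for $Z_1$ alone gives
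$\langle\grad E(U),Z_1\rangle\ge r^2$. Now use $Z_1=\Os(r)$.
\end{proof}

\subsection{Plane rotations and signs}
The next lemma shows that no single plane rotation can follow the valley.

\begin{lemma}\label{lem:plane}
For $U\in\cT$ and any pair, we have
\[
E(UG(\varphi))=E_0+R\bigl(1-\cos4(\varphi-\varphi_0)\bigr),
\]
where $E_0\ge0$, $1/25\le R=\Os(1)$, $|\varphi_0|\le\pi/8$ and
$\varphi_0=O(\|\rho(U)\|)$. Let $\xi$ be the derivative of this function at
$\varphi=0$. Then $|\xi|\le16R|\varphi_0|$, and the following hold.
\begin{enumerate}
\item[(i)] No rotation in this plane decreases $E$ by more than $2\xi^2$.
\item[(ii)] For $t\in[1/2,1]$, the rotation by $t\varphi_0$ decreases $E$ by at
least $2R\varphi_0^2$. This number is at least $|\xi\varphi_0|/8$ and at least
$\xi^2/(128R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A binary quartic form on the circle has only the frequencies $0$, $2$ and $4$.
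The frequency $2$ cancels in the sum over two orthogonal vectors. This gives the
stated form with $E_0\ge0$, $0\le R=\Os(1)$ and $|\varphi_0|\le\pi/4$.

Rotate two columns of $U(\theta)$ by $\pi/4$. If they are $u_p^+$ and $u_p^-$,
one new column is $(\pm e_p,0)$, so $E\ge1$. If they have different indices $p$
and $q$, both new columns have $|t_pt_q|=1/4$, so $E\ge1/8$. Thus, for
$U\in\cT$, we have $E(UG(\pi/4))\ge1/10$, while $E(U)\le1/100$. Hence
$R\ge1/25$.

From $R(1-\cos4\varphi_0)\le E(U)$ we get $\cos4\varphi_0>0$ and
$\varphi_0=O(\|\rho(U)\|)$. Also $\xi=-4R\sin4\varphi_0$. The largest possible
decrease is
\[
R(1-\cos4\varphi_0)\le R\sin^24\varphi_0=\xi^2/(16R)\le2\xi^2 .
\]
The decrease in (ii) is at least
$R(\cos2\varphi_0-\cos4\varphi_0)=2R\sin3\varphi_0\sin\varphi_0\ge2R\varphi_0^2$.
\end{proof}

\begin{lemma}\label{lem:signs}
Let $U\in\cT$ and $\theta=\theta(U)$.
\begin{enumerate}
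\item[(i)] If $|\theta|\le1/8$, then $g(u)\ge1/10$ for every unit vector $u$ in
the span of any two columns of $U$.
\item[(ii)] If $-1/8\le\theta\le9/8$, then $g\ge1/2$ on every column except
possibly $u_1^+$.
\item[(iii)] If $1\le\theta\le9/8$, then $g(u_1^+)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\vartheta=\arctan\theta$. Up to errors $\Os(\lambda)$, we have
\[
\hat w_1=\cos\vartheta\,\vv f_1+\sin\vartheta\,\vv f_2,\qquad
\hat w_M=-\sin\vartheta\,\vv f_1+\cos\vartheta\,\vv f_2,
\]
and the other $\hat w_p$ are orthogonal to $\vv f_2$. Hence, up to errors
$\Os(\omega)$,
\[
2\ell(u_1^\pm)^2=(1\pm\sin\vartheta)^2,\qquad
2\ell(u_M^\pm)^2=\cos^2\vartheta,\qquad
2\ell(u_p^\pm)^2=1\quad(1<p<M).
\]
On unit vectors, $g=1-\frac34\ell^2+\Os(\lambda)$. In case (i), the sum of
$\ell^2$ over two columns is at most $\frac12(\frac{81}{64}+1)+\Os(\omega)<1.14$.
This sum bounds $\ell(u)^2$, and $1-\frac34\cdot1.14=0.145$. In case (ii), the
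columns in question have $2\ell^2\le\frac{81}{64}+\Os(\omega)$, and
$1-\frac38\cdot\frac{81}{64}>0.52$. In case (iii), use
$1-\frac38(1+1/\sqrt2)^2<-0.09$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the real absolute-kurtosis contrast, the convergence theorem for Jacobi-SubG
cannot be supplemented by a polynomial, or even singly exponential, bound on the
number of rotations needed to approach the limiting value or a stationary point.
This is so for tensors with small integer entries and for a ball of initial
points from which the algorithm ends up nearly optimal. With exact pairwise
maximization, the worst-case time to approach a stationary point is
$2^{2^{\Theta(n^2)}}$.

These are worst-case statements for large $n$, and the constants have not been
optimized. We have not treated complex or third-order tensors, Haar-distributed
initial points, or tensors close to an exact ICA model. Whether long plateaus
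occur in those settings is left open.

\appendix
\section{Proofs of the running-time bounds}\label{app:proofs}

We begin with a lemma on sequences that descend the valley.

\begin{lemma}\label{lem:trap}
Let $Q=\Os(1)$, and let $V_0,\dots,V_j\in\ON$ with
$\|V_0-U^\circ\|\le\lambda$. Put $s_k=\|V_{k+1}-V_k\|$. Suppose that, for every
$k<j$, we have $V_k\in\cT$, $\theta(V_k)\in[-1/20,1]$, and
\begin{equation}\label{eq:regular}
E(V_k)-E(V_{k+1})\ge Q^{-1}\|\grad E(V_k)\|\,s_k,\qquad
s_k\le Q\|\rho(V_k)\| .
\end{equation}
Then $V_j\in\cT$, both $\rho(V_j)$ and $V_j-U(\theta(V_j))$ are $\Os(\lambda)$,
and $-1/20\le\theta(V_j)\le9/8$. If $j\le2^{L/2}$, then
$|\theta(V_j)|\le1/20$. The implied constants do not depend on $j$.
\end{lemma}

\begin{proof}
Write $r_k=\|\rho(V_k)\|$ and $\theta_k=\theta(V_k)$. Since
$V_0=U(0)+\Os(\lambda)$, both $r_0$ and $\theta_0$ are $\Os(\lambda)$. This
settles the case $j=0$, so let $j\ge1$.

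The $r_k$ are nonincreasing, so $s_k=\Os(\lambda)$. By
Proposition~\ref{prop:valley}(i), $V_j=U(\theta_{j-1})+\Os(\lambda)$. Hence
$V_j\in\cT$, $V_j=U(\theta_j)+\Os(\lambda)$ and $\theta_j\le9/8$.

Let $k_1$ be the first index with $r_k<\Lambda\psi(\theta_k)$, or $k_1=j$ if
there is none. For $k<k_1$, Proposition~\ref{prop:valley}(iii) and
\eqref{eq:regular} give $r_ks_k=\Os(r_k^2-r_{k+1}^2)$. Since
$r_k^2-r_{k+1}^2\le2r_k(r_k-r_{k+1})$, it follows that
$s_k=\Os(r_k-r_{k+1})$. Summing gives $\theta_{k_1}=\Os(\lambda)$. This finishes
the proof if $k_1=j$.

If $k_1<j$, then $r_k<\Lambda\psi(\theta_{k_1})\le\Lambda2^{-L}$ for
$k_1\le k\le j$. By Proposition~\ref{prop:valley}(i),
$\psi(\theta_j)=\Os(\psi(\theta_{k_1}))$. Since $(\log\psi)'\le-L/3$, this
forces
\[
\theta_j\ge\theta_{k_1}-O(L^{-1}\log n)\ge-1/20 .
\]
Moreover, $s_k=\Os(2^{-L})$ for $k_1\le k<j$. Thus
$\theta_j-\theta_{k_1}=\Os(j2^{-L})$, which proves the last assertion.
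\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $C\ge c_2$ so that $n^C$ bounds the entries of $\cA_n$. Let
$V\in\cT$ satisfy $|\theta(V)|\le1/20$, with $\rho(V)$ and $V-U(\theta(V))$ of
order $\Os(\lambda)$. By Lemma~\ref{lem:signs}(i), the identity \eqref{eq:trace}
holds near $V$ and along every plane rotation of $V$. We verify
\eqref{eq:regular} for the step from $V$, with some $Q=\Os(1)$.

\emph{Method} (M1). The first inequality is \eqref{eq:SAglobal}, with
$Q=2n^4$. By Lemma~\ref{lem:plane}(i) and \eqref{eq:pairs}, the decrease of $E$
is at most $4\|\grad E(V)\|^2$. Since $\grad E(V)\ne0$, the step length is at
most $8n^4\|\grad E(V)\|=\Os(\|\rho(V)\|)$.

\emph{Method} (M2). The exact solver returns the angle $\varphi_0$ of
Lemma~\ref{lem:plane}. For CG-R4 we argue under weaker assumptions, which will be
needed later: $V\in\cT$, $\theta(V)\in[-1/8,1]$, and all contractions at $V$ are
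positive. By Lemma~\ref{lem:signs}(ii), the two selected contractions have sum
at least $1/2$. By \eqref{eq:g}, the rotated columns satisfy
\[
g(u)+g(u')=g_i(V)+g_j(V)-\lambda\bigl(E(VG(\varphi))-E(V)\bigr)
\ge\tfrac12-\Os(\lambda)>0 .
\]
So $\Gamma$ is positive definite, the fallback is not called, and the candidate
is again $\varphi_0$. The accepted angle is $t\varphi_0$ with $t\in[1/2,1]$.
The step length is at most $\sqrt2|\varphi_0|=O(\|\rho(V)\|)$. The pair selection
gives $|\xi|\ge n^{-2}\|\grad E(V)\|$. Now Lemma~\ref{lem:plane}(ii) proves
\eqref{eq:regular}.

\emph{Method} (M3). Here we regard a whole sweep as one step. By induction along
the sweep, each rotation has angle $\varphi_0=O(\|\rho(V)\|)$ and does not
increase $E$. So the sweep stays within $\Os(\lambda)$ of $V$, where
Lemmas~\ref{lem:plane} and~\ref{lem:signs}(i) continue to apply.

Let $S$ be the sum of the moduli of the angles. The step length is at most
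$\sqrt2S=\Os(\|\rho(V)\|)$. By Lemma~\ref{lem:plane}(ii) and the Cauchy--Schwarz
inequality, $E$ decreases by at least $S^2/(25n^2)$. The derivative of $E$ for
each pair is $\Os(S)$ when that pair is visited, and it differs by $\Os(S)$ from
its value at $V$. Hence $\grad E(V)=\Os(S)$, and \eqref{eq:regular} follows.

In all three cases, Lemma~\ref{lem:trap} and induction show that every $U_k$ with
$k\le2^{L/2}$ lies within $\Os(\lambda)$ of a point $U(\theta)$ with
$|\theta|\le1/20$. The ball of radius $\lambda$ around $U_k$ in $\ON$ is
therefore contained in $\{U\in\cT:|\theta(U)|\le1/8\}$. On this set all
contractions are positive, and $\grad f=-\lambda\grad E\ne0$ by
Proposition~\ref{prop:valley}(ii). Thus $\dist(U_k,\cS)\ge\lambda$. By
\eqref{eq:trace} and \eqref{eq:fmax}, $f(U_k)\le5n/8\le f_{\max}/2$. Finally,
$L/2=2^{m^2-1}\ge2^{n^2/500}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:escape}]
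Let $k_*\le\infty$ be the first index at which some contraction is negative. We
claim that $U_k\in\cT$ and $\theta(U_k)\in[-1/20,9/8]$ for all $k\le k_*$. If this
holds up to some $k<k_*$, then $\theta(U_k)<1$ by Lemma~\ref{lem:signs}(iii). The
argument for (M2) gives \eqref{eq:regular} for the next step, without the
fallback. Lemma~\ref{lem:trap} then proves the claim for $k+1$.

By Lemma~\ref{lem:plane}(ii) and Proposition~\ref{prop:valley}(ii), each of these
steps decreases $E$ by at least $n^{-4}\lambda^{6L}/(128R)\ge\lambda^{7L}$. Since
$E(U_0)\le1$, we obtain $k_*\le\lambda^{-7L}$. By Lemma~\ref{lem:signs}(ii),
exactly one contraction at $U_{k_*}$ is negative. Denote its index by $j$.

Now let $U\in\ON$ be any point at which $g_j<0$ and all other contractions are
positive. Put $\ell_p=\ell(u_p)$, so that $\sum_p\ell_p^2=M$. The inequality
$g_j<0$ implies $\ell_j^2\ge1$. Near $U$,
\begin{equation}\label{eq:flipped}
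f=\tfrac58n-2+\tfrac32\ell_j^2+\Os(\lambda),
\end{equation}
and the derivative of the error term is also $\Os(\lambda)$. The pair derivative
of $f$ is therefore $\pm3\ell_i\ell_j+\Os(\lambda)$ for a pair $\{i,j\}$, and
$\Os(\lambda)$ for a pair not containing $j$.

Suppose that $\ell_j^2\le M-1/2$. By \eqref{eq:pairs},
\[
\|\grad f(U)\|^2=\tfrac92\ell_j^2(M-\ell_j^2)+\Os(\lambda)\ge1 .
\]
The selected pair must then have the form $\{i,j\}$ with
$|\ell_i\ell_j|\ge n^{-2}/4$, so $\ell_i^2\ge n^{-5}/8$. Its two contractions
have opposite signs. Hence CG-R4 maximizes
\[
g_i-g_j=\tfrac34(\ell_j^2-\ell_i^2)+\Os(\lambda).
\]
Rotations in this plane preserve $\ell_i^2+\ell_j^2$, and one of them makes
$\ell_i$ vanish. So the candidate has $\ell_i^2=\Os(\lambda)$ and increases
$\ell_j^2$ by at least $n^{-5}/16$. After this rotation $g_i$ is positive and
$g_j$ has decreased. The candidate is therefore accepted unchanged, and the signs
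of all contractions are preserved.

After at most $8n^6$ such steps, $\ell_j^2>M-1/2$. Then \eqref{eq:flipped} and
\eqref{eq:fmax} give $f\ge f_{\max}-1\ge(1-1/n)f_{\max}$. The objective never
decreases afterwards. Since $L\le2^{n^2/400}$, we have
$\lambda^{-7L}+8n^6\le2^{2^{n^2/300}}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $\cA$ itself has integer entries. Fix $j<k$. Let $\sigma_p$ be
the sign of $g_p(U_j)$, and put $f_\sigma=\sum_p\sigma_pg_p$. Let
$D=\lfloor2n/\eta\rfloor+1$, and choose an integer matrix $Z$ with
$\|DU_j-Z\|\le n$. The compact set
\[
Y=\{U:\ U^\T U=I,\ \ \sigma_pg_p(U)\ge0\text{ for all }p,\ \
\|DU-Z\|^2\le n^2\}
\]
contains $U_j$, and all of its points are at distance less than $\eta$ from
$U_j$. A zero of $\grad f_\sigma$ in $Y$ would belong to $\cS$, so there is none.
On $Y$, we have
\[
4\|\grad f_\sigma(U)\|^2=\|U^\T\nabla f_\sigma(U)-\nabla f_\sigma(U)^\T U\|^2,
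\]
and the right-hand side is an integer polynomial of degree at most eight. All
coefficients involved are at most $(nH/\eta)^{O(1)}$. Apply Theorem~\ref{thm:JPT}
with $s=n^2$ and $d=8$ to the component of $Y$ containing $U_j$. It gives
\[
\|\grad f(U_j)\|^2\ge\gamma:=(nH/\eta)^{-2^{C_1n^2}}
\]
for an absolute constant $C_1$.

Along the selected plane, the two varying terms of $f_\sigma$ form a
$\pi$-periodic trigonometric polynomial of degree at most four, bounded by
$2\|\cA\|$. By Bernstein's inequality, its second derivative is bounded by
$32\|\cA\|$. A branch-optimal candidate thus gains at least
$\delta^2\gamma/(64\|\cA\|)$, and the accepted step gains at least half as much.
Since $0\le f\le n\|\cA\|$ and $\|\cA\|\le n^2H$, we conclude that
$k\le128\,n^5H^2/(\delta^2\gamma)$. This is the stated bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BM22}
{\sc S.~Basu and A.~Mohammad-Nezhad}, {\em Improved effective {\L}ojasiewicz
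inequality and applications}, arXiv:2211.10034.

\bibitem{CJ10}
{\sc P.~Comon and C.~Jutten}, eds., {\em Handbook of Blind Source Separation},
Academic Press, Oxford, 2010.

\bibitem{Du17}
{\sc S.~S. Du, C.~Jin, J.~D. Lee, M.~I. Jordan, B.~P\'oczos, and A.~Singh},
{\em Gradient descent can take exponential time to escape saddle points}, in
Advances in Neural Information Processing Systems 30, 2017.

\bibitem{EK15}
{\sc M.~Espig and A.~Khachatryan}, {\em Convergence of alternating least squares
optimisation for rank-one approximation to high order tensors},
arXiv:1503.05431.

\bibitem{GM10}
{\sc F.~Ge and J.~Ma}, {\em An efficient pairwise kurtosis optimization
algorithm for independent component analysis}, in International Conference on
Intelligent Computing, Springer, 2010, pp.~94--101.

\bibitem{HY19}
{\sc S.~Hu and K.~Ye}, {\em Linear convergence of an alternating polar
decomposition method for low rank orthogonal tensor approximations},
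arXiv:1912.04085.

\bibitem{JPT13}
{\sc G.~Jeronimo, D.~Perrucci, and E.~Tsigaridas}, {\em On the minimum of a
polynomial function on a basic closed semialgebraic set and applications}, SIAM
Journal on Optimization, 23 (2013), pp.~241--255.

\bibitem{Kol99}
{\sc J.~Koll\'ar}, {\em An effective {\L}ojasiewicz inequality for real
polynomials}, Periodica Mathematica Hungarica, 38 (1999), pp.~213--221.

\bibitem{LCDU26}
{\sc J.~Li, Z.~Cai, W.~Ding, and K.~Usevich}, {\em Globally convergent
Jacobi-type algorithms for robust approximate diagonalization of higher-order
cumulant tensors}, arXiv:2610.16649.

\bibitem{LUC18}
{\sc J.~Li, K.~Usevich, and P.~Comon}, {\em Globally convergent Jacobi-type
algorithms for simultaneous orthogonal symmetric tensor diagonalization}, SIAM
Journal on Matrix Analysis and Applications, 39 (2018), pp.~1--22.

\bibitem{MM96}
{\sc E.~Moreau and O.~Macchi}, {\em High-order contrasts for self-adaptive
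source separation}, International Journal of Adaptive Control and Signal
Processing, 10 (1996), pp.~19--46.

\bibitem{Str87}
{\sc V.~Strassen}, {\em Relative bilinear complexity and matrix multiplication},
Journal f\"ur die reine und angewandte Mathematik, 375/376 (1987), pp.~406--443.

\bibitem{ULC20}
{\sc K.~Usevich, J.~Li, and P.~Comon}, {\em Approximate matrix and tensor
diagonalization by unitary transformations: convergence of Jacobi-type
algorithms}, SIAM Journal on Optimization, 30 (2020), pp.~2998--3028.

\end{thebibliography}

\end{document}
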